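# On Learning Deep Gaussian Processes in Polynomial Time: Noisy Queries, Local Symmetries, and the Limits of Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Away from one critical length scale, a sample of a deep Gaussian process (DGP) with squared exponential layers either flattens with depth or oscillates on an exponentially small scale. In the second case, regression with any fixed kernel and design needs exponentially many observations to improve on a constant. We prove that such a sample can nevertheless be learned in polynomial time. For bottleneck width one and any fixed input dimension, we give an algorithm that chooses its own inputs, sees noisy outputs, and reaches mean squared error $\epsilon$ at depth $L$ in time polynomial in $L/\epsilon$. Its output also approximates the exact predictive mean for the data it collects. The algorithm never estimates a layer. It finds local changes of variable that leave the function invariant, beginning at the smallest scale and working outward.

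## 1 Introduction

Deep Gaussian processes (Damianou & Lawrence, 2013) promise the expressive power of composition within a Bayesian model. The latent layers cannot be integrated out, so applications rely on approximate inference (Salimbeni & Deisenroth, 2017). Building on Cutajar et al. (2017), Lu & Shafto (2022) studied the two-layer DGP as a wide trigonometric network with a bottleneck. They derived its covariance and neural tangent kernel (NTK), and asked whether stacking GPs achieves anything beyond a well-chosen kernel.

Statistical theory says that it does (Giordano et al., 2022; Finocchio & Schmidt-Hieber, 2023), but this theory concerns the exact posterior and supplies no efficient algorithm. The computational evidence at large depth is discouraging, since random deep networks are hard to learn with statistical queries (Das et al., 2019; Agarwal et al., 2021). Can any efficient procedure exploit the depth of a DGP?

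We show that one can, if it may choose where to observe, as in the sequential design of computer experiments (Sauer et al., 2023). There are three contributions. (i) Learning: the standard zero-mean DGP with bottleneck width one is learnable from noisy queries in time polynomial in its depth (Theorem 1). No skip connections, hidden-layer observations, or unproved assumptions are used. (ii) Inference: on the collected data, the output approximates the exact predictive mean (Remark 1). (iii) Expressivity: in the oscillating regime, every kernel method with a label-independent design needs exponentially many observations, and every accurate predictor oscillates exponentially often (Theorem 2).

Sec. 2 gives the background and the main theorem. Sec. 3 treats the covariance and shallow predictors. Sec. 4 describes a typical deep sample, and Sec. 5 shows how its symmetries can be tested and extended. The algorithm is assembled in Sec. 6. Related work is in Sec. 7, and Sec. 8 concludes.

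## 2 Background

### 2.1 Deep Gaussian process

Let $g_1:\mathbb R^D\to\mathbb R$ and $g_2,\dots,g_L:\mathbb R\to\mathbb R$ be independent centered GPs with covariance $\exp(-A^2|u-u'|^2/2)$. Put
$$f=g_L\circ\dots\circ g_1,\qquad g_{i\to k}=g_k\circ\dots\circ g_{i+1},$$
where $g_{k\to k}$ is the identity. This is the wide limit of the deep trigonometric network with bottleneck width one.

For a standard normal $Z$, the number $\mathbb E\log(A^2Z^2)$ changes sign at $A_c=\sqrt{2e^{\gamma}}\approx1.887$, where $\gamma$ is Euler's constant. Kozdoba & Mannor (2026) proved that the prior collapses with depth for $A<A_c$ and does not collapse for $A>A_c$.

### 2.2 Learning from noisy queries

A query at $x\in[0,1]^D$ returns $f(x)+\sigma\xi$ with a fresh standard normal $\xi$. Queries may depend on earlier answers. The norm $\|\cdot\|$ is that of $L^2([0,1]^D)$, and positive constants $c,C$ depend only on $A$ and $D$.

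**Theorem 1.** *Fix $D\ge1$ and $A\ne A_c$. There is a randomized algorithm which, given $L$, $\sigma$ and $\epsilon\in(0,1/2)$, uses at most $(1+\sigma^2)(L/\epsilon)^C$ queries, runs in time polynomial in this number, and outputs a function $\hat f$, computable in polynomial time, with*
$$\mathbb E\|\hat f-f\|^2\le\epsilon .$$
*The expectation is over the prior, the noise and the algorithm.*

**Remark 1.** Let $f_B$ be the exact predictive mean given the collected data. By orthogonality, $\mathbb E\|\hat f-f_B\|^2+\mathbb E\|f_B-f\|^2\le\epsilon$.

### 2.3 Distortion and polynomial inequalities

We use two classical tools. The first is Koebe's distortion and quarter theorems (Duren, 1983). If $s$ is analytic and injective on the disc of radius $\rho$ about $y$, then $|s''/s'|\le C/\rho$ on the concentric disc of radius $\rho/2$. The image of this smaller disc contains the disc of radius $\rho|s'(y)|/8$ about $s(y)$.

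The second concerns a polynomial $\pi$ of degree at most $M$ on an interval $U$ (Borwein & Erdélyi, 1995). Markov's inequality gives $\sup_U|\pi'|\le2M^2\sup_U|\pi|/|U|$. Chebyshev's growth inequality shows that dilating $U$ by $1+M^{-2}$ multiplies $\sup|\pi|$ by less than 3.

We call the $M^3$ equal parts of $U$ its *windows*. For $M\ge4$, Markov's inequality implies
$$\sup_U|\pi|\le2\max_i|\pi(x_i)|\quad\text{whenever every window contains some }x_i. \tag{1}$$

## 3 Covariance and shallow predictors

Take two inputs at distance $t>0$, and let $u_m,u_m'$ be their images after $m$ layers. Given the earlier layers, $(u_m,u_m')$ is normal with unit variances and correlation $1-z_m$, where
$$z_1=1-e^{-A^2t^2/2},\qquad |u_m-u_m'|^2=2z_mZ_m^2,\qquad z_{m+1}=1-e^{-\lambda_mz_m}.$$
Here $\lambda_m=A^2Z_m^2$ and the $Z_m$ are independent standard normals. This recursion also underlies Dunlop et al. (2018) and Kozdoba & Mannor (2026).

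**Remark 2.** Theorem 1 is easy for $A<A_c$. We have $z_L\le\min(1,\lambda_1\cdots\lambda_{L-1})$, and $\mathbb E\lambda_1^a<1$ for small $a>0$. So a constant predictor suffices when $L\ge C\log(1/\epsilon)$. For smaller $L$, the bound $\mathbb E|f(x)-f(x')|^2\le A^{2L}|x-x'|^2$ shows that a piecewise constant predictor on $\epsilon^{-C}$ cubes suffices.

From now on $A>A_c$. Fix $p\in(0,1)$ so small that $\vartheta=\mathbb E\lambda_1^{-p/2}<1$.

**Lemma 1.** *There are laws $\Pi_m$ on $\mathbb R^2$ and numbers $v_m\in[c,1]$, not depending on the inputs, such that:*

*(a) $\mathbb E|u_m-u_m'|^{-p}\le C(1+t^{-p})$;*

*(b) the law of $(u_m,u_m')$ is within total variation $C\vartheta^mt^{-p}$ of $\Pi_m$;*

*(c) $|\mathbb E\,u_mu_m'-(1-v_m)|\le C\vartheta^mt^{-p}$.*

*Proof.* From $1-e^{-w}\ge w/(1+w)$ we get $1/z_1\le1+t^{-2}$ and $1/z_{m+1}\le1+1/(\lambda_mz_m)$. Hence $\mathbb Ez_{m+1}^{-p/2}\le1+\vartheta\,\mathbb Ez_m^{-p/2}$, which gives (a).

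Let $\bar z_m\ge z_m$ solve the same recursion from $\bar z_1=1$. Let $\Pi_m$ be the corresponding normal mixture and $v_m=\mathbb E\bar z_m$. The same moment bound gives $v_m\ge c$.

The recursion for $1/z$ is the map $y\mapsto(1-e^{-\lambda/y})^{-1}$. Its derivative is $\lambda^{-1}(w/\sinh w)^2\le\lambda^{-1}$, with $w=\lambda/(2y)$. Therefore
$$\mathbb E\min\Big(1,\frac1{z_m}-\frac1{\bar z_m}\Big)\le\mathbb E\,(t^2\lambda_1\cdots\lambda_{m-1})^{-p/2}=\vartheta^{m-1}t^{-p}.$$
The minimum on the left bounds $\bar z_m-z_m$, which gives (c). Comparing the variances of the sum and the difference of the two coordinates shows that twice this minimum bounds the total variation between the two normal laws. This gives (b). ∎

**Theorem 2.** *(a) If $\hat f$ lies in an $n$-dimensional subspace that is independent of $f$, then $\mathbb E\|\hat f-f\|^2\ge v_L-Cn\vartheta^L$.*

*(b) Let $D=1$ and $n\ge1$. If $\hat f$ depends on $f$ in any way but has total variation at most $n$, then $\mathbb E\|\hat f-f\|^2\ge v_L-Cn\vartheta^{L/4}$.*

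*Proof.* By Lemma 1(c) and Schur's test, the covariance operator of $f$ is the rank-one operator with kernel $1-v_L$, plus an operator of norm at most $C\vartheta^L$. Its trace on the subspace is at most $1-v_L+Cn\vartheta^L$, while $\mathbb E\|f\|^2=1$. This proves (a).

For (b), put $\bar f=\int f$ and $\Psi(x)=\int_0^x(f-\bar f)$. Lemma 1(c) gives $\mathbb E\Psi(x)^2\le C\vartheta^L$. Since $\sup\Psi^2\le2\|\Psi\|\,\|f\|$, we get $\mathbb E\sup|\Psi|\le C\vartheta^{L/4}$. Integration by parts gives $\|\hat f-f\|^2\ge\|f-\bar f\|^2-2n\sup|\Psi|$. Apply (a) to $\bar f$. ∎

The constant $\bar f$ already has error $v_L+O(\vartheta^L)$. Part (a) covers GP regression with any fixed kernel, including the matched covariance and the NTK, on any $n$ inputs chosen without the labels. This includes designs that maximize the GP's predictive variance.

## 4 Geometry of a typical deep sample

Until Sec. 6.3 we take $D=1$. Let $N\ge\max(L,\epsilon^{-3})$ be an integer, larger than a suitable constant. "With high probability" means with probability $1-O(1/N)$. Put
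$$B=\log N,\quad M=N^3,\quad \zeta=N^{-8},\quad \rho=N^{-\lceil80/p\rceil},\quad \tau=\rho^{2000},\quad \ell=\tau^2,\quad \delta=P^{-8}.$$
Here $P\ge\ell^{-3}$ is a power of $N$ fixed in Lemma 4. Draw a threshold $\theta$ uniformly from $[N^{-3},2N^{-3}]$.

### 4.1 Polynomial layers and bounded distortion

Let $\phi_k$ be the Taylor polynomial of $g_k$ of degree $M$ at zero. It is used only in the analysis. Write
$$\phi_{i\to k}=\phi_k\circ\dots\circ\phi_{i+1},\qquad h_k=\phi_{0\to k},\qquad G_k=\phi_{k\to L},\qquad F=h_L=G_k\circ h_k .$$

By Gaussian concentration, with high probability all of $g_k,g_k',g_k''$ are bounded by $B/2$ on $[-2B,2B]$. The $j$th Taylor coefficient has standard deviation at most $(2A)^j/\sqrt{j!}$. So with high probability $|\phi_k-g_k|$ and $|\phi_k'-g_k'|$ are at most $4^{-M}$ there. On these events, which we assume henceforth,
$$|\phi_{i\to k}-g_{i\to k}|+|\phi_{i\to k}'-g_{i\to k}'|\le2^{-M}\quad\text{on }[-2B,2B]. \tag{2}$$

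Let $V_k$ consist of $h_k(0)$, $h_k(1)$ and the complex critical values of $h_k$. Although $h_k$ has exponentially large degree, each of its critical values is the forward image of a critical value of a single layer. Hence $|V_k|\le kM+2$. The set $V_k$ also contains the critical values of every $\phi_{i\to k}$.

A real point is *regular at depth $k$* if its distance from $V_k$ is at least $\rho$. Let $\mu_k$ be the law of $h_k(x)$ for uniform $x\in[0,1]$.

**Lemma 2.** *Let $\Phi=\phi_{i\to k}$ and $u\in h_i([0,1])$, with $\Phi(u)$ regular at depth $k$. Then $|\Phi'(u)|\ge\rho/(8B)$. On the complex disc about $u$ of radius $\rho/(8|\Phi'(u)|)$, the map $\Phi$ is injective and $|\Phi''/\Phi'|\le C|\Phi'(u)|/\rho$. Within distance $t\le\rho/2$ of $\Phi(u)$, the density of $\mu_k$ is positive and constant up to a factor $1+O(t/\rho)$.*

*Proof.* A polynomial is a covering map away from its critical values. So all inverse branches of $\Phi$ and of $h_k$ are analytic and injective on the disc of radius $\rho$ about $\Phi(u)$. Koebe's theorems give the second claim.

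An inverse branch $s$ of $h_k$ through a point of $[0,1]$ maps the real diameter of this disc into $(0,1)$, because the disc omits $h_k(0)$ and $h_k(1)$. The density of $\mu_k$ is the sum of $|s'|$ over these branches, which gives the third claim.

The branch of $\Phi^{-1}$ through $u$ is $h_i\circ s$ for one such $s$. It therefore maps the real diameter into $[-B,B]$, which gives the first claim. ∎

A point $u$ is *tame at depth $k$* if $\phi_{k\to j}(u)$ is regular at depth $j$ for all $k\le j\le L$. Otherwise it is *wild*.

A *cell* is an interval $K=[i\ell,(i+1)\ell)$, and $K^+$ is its $100\ell$-neighborhood. The cell is *good at depth $k$* if it meets $h_k([0,1])$, every point of $K^+$ is regular, and at most a fraction $N^{-20}$ of $K^+$ is wild. In that case $K^+\subset h_k([0,1])$ by Lemma 2.

**Lemma 3.** *With high probability, for every $k$, the good cells have $\mu_k$-mass at least $1-\zeta$.*

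*Proof.* The $\mu_j$-mass of any interval of length $4\rho$ is at most the square root of the measure of $\{(x,x'):|h_j(x)-h_j(x')|\le4\rho\}$. By Lemma 1(a) and (2), this square root has expectation $O(\rho^{p/2})=O(N^{-40})$.

Let $X$ be the set of inputs for which some $h_j(x)$ is within $2\rho$ of $V_j$. Its expected measure is $O(N^{-35})$, so $|X|\le N^{-30}$ with high probability.

If $K^+$ contains an irregular point, the preimage of $K$ lies in $X$. For any other cell that is not good, Lemma 2 bounds $\mu_k(K)$ by $CN^{20}$ times the mass of the wild points of $K^+$. The sets $K^+$ have bounded overlap, and the wild points have total mass at most $|X|$. ∎

### 4.2 A common scale for the slope

The slope of $G_k$ varies enormously from point to point. However, one of its upper quantiles is the same in all intervals, up to a polynomial factor.

**Lemma 4.** *If $P$ is a sufficiently large power of $N$, then with high probability there are $q_0,\dots,q_L>0$ with the following property. In every interval of $[-B,B]$ of length at least $\ell^2$,*
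$$\begin{aligned}&\text{a fraction at least }\theta+4\zeta\text{ has }|G_k'|\ge q_k/P,\\&\text{a fraction at most }\theta-4\zeta\text{ has }|G_k'|>Pq_k.\end{aligned} \tag{3}$$

*Proof.* Cover $[-B,B]$ by grid intervals $W$ of length $\ell^3$. Let $m$ be a large multiple of $\log N$ and put $j=\min(L,k+m)$. Let $\Gamma_W(t)$ be the fraction of $W$ that $g_{k\to j}$ maps into $R_t=\{|g_{j\to L}'|>t\}$.

If $j=L$, this fraction does not depend on $W$. Otherwise $R_t$ is independent of $g_{k\to j}$, and Lemma 1(b) gives
$$\mathbb E[\Gamma_W(t)\Gamma_{W'}(t)\mid R_t]=\Pi_m(R_t\times R_t)+O(\vartheta^m\ell^{-3}).$$
Thus $\mathbb E(\Gamma_W(t)-\Gamma_{W'}(t))^2=O(\vartheta^m\ell^{-3})$. By a union bound, with high probability all these differences are at most $\zeta/3$, for all $k$ and all $t=2^i$ with $|i|\le N^2$.

At a fixed point, the derivative of $r$ composed layers is a product of $r$ independent $\mathcal N(0,A^2)$ variables. Its absolute moments of orders $\pm p$ are at most $C^r$. Two consequences hold with high probability. First, if $P$ is a large enough power of $N$, then $4/P\le|g_{k\to j}'|\le P/4$ outside a fraction $\zeta/3$ of every $W$. Second, for a fixed $W_0$, the function $\Gamma_{W_0}$ exceeds $1/2$ at $2^{-N^2}$ and is below $N^{-4}$ at $2^{N^2}$.

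Over all $k$ there are $O(N^3)$ numbers $\Gamma_{W_0}(2^i)$. With high probability $\theta$ is farther than $5\zeta$ from each. So some power of two $q_k$ has $\Gamma_{W_0}(q_k)>\theta+5\zeta$ and $\Gamma_{W_0}(2q_k)<\theta-5\zeta$. An interval of length at least $\ell^2$ is a union of grid intervals up to a fraction $2\ell$. The chain rule and (2) now give (3). ∎

If a good cell exists at depth $k$, most of its points have $|G_k'|\ge\rho/(8B)$ by Lemma 2. Also $|G_k'|\le B^L$. So (3) implies
$$P^{-2}\le q_k\le PB^L. \tag{4}$$

### 4.3 Absence of accidental matches

Let $\mathcal A_j$ be the family of functions $g_{i\to j-1}\circ a$ on $[0,1]$, where $i<j$ and $a$ is affine with $a(0),a(1)\in\tau^3\mathbb Z\cap[-2B,2B]$. It has at most $\tau^{-7}$ members and is independent of $g_j$. Call a pair $\alpha,\beta\in\mathcal A_j$ *split* if, for all $t,t'$,
$$|\alpha(t)-\alpha(t')|\ge\tfrac12\rho^2|t-t'|-4\tau,\qquad|\alpha(t)-\beta(t')|\ge\rho^2 .$$

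**Lemma 5.** *With high probability, for every $j$ and every split pair, the set $\{t:|g_j(\alpha(t))-g_j(\beta(t))|\le\sqrt\tau\}$ has measure at most $\rho$.*

*Proof.* Condition on the earlier layers and fix a split pair. Take $t_1,\dots,t_{60}$ at mutual distances at least $\rho/240$. Each point $u_0=\alpha(t_i)$ is at least $\rho^4$ away from the other 119 points $u_r$ among the values of $\alpha$ and $\beta$.

The functions $e^{-A^2(u-u_0)^2/2}A^n(u-u_0)^n/\sqrt{n!}$ are orthonormal in the reproducing kernel space of $g_j$. Hence
$$u\mapsto e^{-A^2(u-u_0)^2/2}\prod_r\Big(1-\frac{u-u_0}{u_r-u_0}\Big)$$
has norm at most $C\rho^{-476}$. It equals one at $u_0$ and vanishes at every $u_r$. So the conditional standard deviation of $g_j(u_0)$, given all $g_j(u_r)$, is at least $c\rho^{476}$. By successive conditioning, all sixty $t_i$ lie in the set with probability at most $(C\sqrt\tau\rho^{-476})^{60}$.

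If the set has measure above $\rho$, its separated 60-tuples have measure at least $(\rho/2)^{60}$. This has probability at most $(C\sqrt\tau\rho^{-477})^{60}\le\tau^{15}$. There are at most $N\tau^{-14}$ pairs in all. ∎

We now assume that the conclusions of Lemmas 3–5 hold.

## 5 Local symmetries

By averaging repeated queries, we can evaluate $F$ to accuracy $P^{-15}$. By sampling, we can then estimate the integrals below to accuracy $P^{-14}$ and the frequencies below to accuracy $\zeta$. Each estimate has polynomial cost and fails with probability at most $2^{-N}$. Only polynomially many are made, so we assume that none fails. Computations are rounded to polynomially many bits, far below all tolerances.

Let $x,y\in[0,1]$ be such that $h_k(x)$ and $h_k(y)$ lie in the same good cell $K$. Define $I_k(x)=[x-r,x+r]$, where $r$ is the power of two with
$$10\ell\le r|h_k'(x)|<20\ell .$$
Put $I=I_k(x)$ and $J=I_k(y)$. Let $s_y$ be the inverse branch of $h_k$ through $y$. Then
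$$\iota=s_y\circ h_k\quad\text{satisfies}\quad F\circ\iota=F .$$

This symmetry does not involve the layers after $k$, and it is very smooth. To quantify this, use *unit coordinates*, in which $I$ and $J$ both become $[-1,1]$. By Lemma 2, $\iota$ is analytic on the disc of radius $c\rho/\ell$, where it satisfies
$$|\iota(0)|\le\tfrac12,\qquad0.4\le|\iota'(0)|\le2.5,\qquad|\iota''|\le C\ell/\rho. \tag{5}$$
Its Taylor polynomial of degree $j$ therefore has error at most $(C\ell/\rho)^j$ on $[-1,1]$. For $j=M$, the error and its first two derivatives are below $2^{-M}$. This is negligible by (4), so we apply the polynomial inequalities of Sec. 2.3 to $\iota$ without further comment.

A *candidate* for $(I,J)$ is a polynomial $\kappa$ of degree at most $M$. Its *error* is
$$\operatorname{err}(\kappa)=|h_k'(y)|\,\sup_I|\kappa-\iota| ,$$
and it is *accurate* if $\operatorname{err}(\kappa)\le P^{-10}/q_k$. Let $Y_k$ be the set of points that are wild at depth $k$ or have $|G_k'|>Pq_k$.

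### 5.1 Testing a symmetry

The following test uses only $I$, $J$, $\kappa$ and queries.

**Test.** In unit coordinates, require $|\kappa(0)|\le1$, $\frac13\le|\kappa'(0)|\le3$ and $\sup_{[-1,1]}|\kappa''|\le\tau$. In each window of $I$, require that the observed frequency of $|F\circ\kappa-F|>\delta$ be at most $\theta$.

**Lemma 6.** *(a) An accurate candidate passes the test. It satisfies $|F\circ\kappa-F|\le\delta/2$ at all points of $I$ that $h_k$ maps outside $Y_k$.*

*(b) Every candidate that passes has $\operatorname{err}(\kappa)\le CP^{-7}/q_k$.*

*Proof.* (a) By (4), the error in unit coordinates is at most $P^{-7}$. The first requirement then follows from (5) and Markov's inequality. Outside $Y_k$, Lemma 2 applied to $G_k$ gives $|F\circ\kappa-F|\le4P^{-9}\le\delta/2$. By (3) and the goodness of $K$, the remaining points form less than a fraction $\theta-\zeta$ of each window.

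(b) Let $U=h_k(I)$ and $T=h_k\circ\kappa\circ s_x$. Then $T$ maps $U$ into $K^+$, with $\frac17\le|T'|\le7$ and $|T''|\le C\tau/\ell$. We claim that, outside a fraction $O(N^{-20})$ of $u\in U$,
$$|G_k(Tu)-G_k(u)|\le2\delta\quad\Longrightarrow\quad|Tu-u|\le4\delta/|G_k'(u)|. \tag{6}$$

This claim implies (b). Indeed, the premise of (6) fails on at most a fraction $\theta+\zeta$ of each window. By (3), each window then contains a point where the conclusion holds and $|G_k'|\ge q_k/P$. At that point $|Tu-u|\le4P^{-7}/q_k$, and (1) applies to $\kappa-\iota$.

*A failure of (6) forces a collision.* Discard those $u$ for which $u$ or $v=Tu$ is wild. Write $u_j,v_j$ for their images at depth $j$, and suppose $|u_L-v_L|\le2\delta$. Pull $v_L$ back along the inverse branches through the points $u_j$, obtaining points $\tilde v_j$. Lemma 2 gives
$$|\tilde v_j-u_j|\le4\delta/|G_j'(u_j)|\le32B\delta/\rho\le\tau .$$

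If $\tilde v_k=v$, then (6) holds. Otherwise some $j>k$ has $\tilde v_j=v_j$ and $\tilde v_{j-1}\ne v_{j-1}$. Since $\phi_j$ is injective within distance $\rho/(8B)$ of $u_{j-1}$, we get
$$|u_j-v_j|\le\tau,\qquad|u_{j-1}-v_{j-1}|\ge\rho/(8B). \tag{7}$$
Let $X_j$ be the set of undiscarded $u$ satisfying (7). It suffices to prove $|X_j|\le2\rho|U|$.

*Localization.* Fix $u\in X_j$. Put $\alpha=\phi_{k\to j-1}$, $\beta=\alpha\circ T$ and $\Delta=\max(|\alpha'(u)|,|\beta'(u)|)$. We have $\Delta\ge\rho^2/\ell$. Otherwise Lemma 2 and $|u-v|\le C\ell$ would give $|u_{j-1}-v_{j-1}|\le C\rho^2$, contrary to (7).

Take a relatively open interval $Q\subset U$ of length $\rho^2/\Delta\le\ell$ containing $u$, and parametrize it by $[0,1]$. By Lemma 2, both $\alpha$ and $\beta$ have speed at most $2\rho^2$, and one of them has speed at least $\rho^2/2$ throughout. Their images are at least $\rho/(9B)$ apart.

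*Approximation within $\mathcal A_j$.* Let $d_i=|Q|\,|\phi_{k\to i}'(u)|$, and take the largest $i\in[k,j-1]$ with $d_i\le\tau$. By Lemma 2, $\phi_{k\to i}$ differs on $Q$ from an affine map by at most $Cd_i\tau/\rho$. Round the endpoint values of this affine map to $\tau^3\mathbb Z$.

If $i=j-1$, the total error is at most $\tau$. If $i<j-1$, then $d_i\ge\tau/B$, so the error after rounding is still $O(d_i\tau/\rho)$. By Lemma 2, applying $\phi_{i\to j-1}$ multiplies it by at most $C\rho^2/d_i$, which again leaves at most $\tau$. With (2), $\alpha$ is thus within $2\tau$ of a member of $\mathcal A_j$.

The same holds for $\beta$, because $v$ is tame and $T$ differs on $Q$ from an affine map by $O(\tau|Q|)$. In one of the two orders, the approximants form a split pair.

*Conclusion.* On $X_j\cap Q$, the values of $g_j$ at the two approximants differ by $O(B\tau)\le\sqrt\tau$. Lemma 5 gives $|X_j\cap Q|\le\rho|Q|$. Every compact subset of $X_j$ is covered by finitely many such intervals with overlap at most two. Hence $|X_j|\le2\rho|U|$. ∎

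### 5.2 Growing a symmetry

Extrapolating a polynomial over a large distance destroys its precision. We instead extrapolate a little at a time and restore the precision by queries. Fix a smooth probability density $\psi$ supported in $[-1,1]$.

**Grow.** The input is a pair of concentric intervals $I'\subset I$, a function $\kappa_0$ on $I'$, and a probe length $\eta$. Set $U=I'$. Fit a polynomial $\kappa$ of degree at most $M$ to $\kappa_0$ at the midpoints of the windows. Every fit minimizes the largest residual, which is a linear program. Then repeat the following steps $M^3$ times.

1. Dilate $U$ by $1+M^{-2}$, but not beyond $I$.
2. In the middle third of each window of $U$, try $N/\zeta$ random points $x'$. With $w(t)=F(x'+\eta t)-F(x')$, estimate
$$a=-\int w\psi',\qquad \omega=\int_{-2}^2|w|,\qquad b=\int(F\circ\kappa-F)(x'+\eta t)\,\psi(t)\,dt .$$
Keep the first point whose estimates satisfy $|a|\ge\max(\omega/5,P^{-5}/2)$.
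3. Refit $\kappa$ to the values $\kappa(x')-\kappa'(x')\,\eta b/a$ at the kept points.

The procedure aborts if any step is undefined.

**Lemma 7.** *Suppose that $|I'|\,|h_k'(x)|\ge\ell/(2N^2)$, that $\frac12\le\eta|h_k'(x)|q_kP^3\le1$, and that $|h_k'(y)|\,|\kappa_0-\iota|\le P^{-4}/q_k$ on $I'$. Then Grow returns an accurate candidate, except with exponentially small probability.*

*Proof.* *A point is kept in every window.* The middle third of a window has an image under $h_k$ of length at least $c\ell N^{-11}$. At most a fraction $\zeta$ of this image is wild. By (3), a fraction at least $\zeta$ of the trial points therefore have tame images with $q_k/P\le|G_k'|\le Pq_k$.

At such a point $P^{-5}\le\eta|F'(x')|\le2P^{-2}$. By Lemma 2, $w'$ is constant to within one percent on $[-2,2]$. So the point meets the condition in step 2.

*Every kept point measures the error.* Let $E=\sup_U|\kappa-\iota|/|\iota'(x)|$. Initially $E\le C\eta/P$ by (1), and step 1 multiplies $E$ by at most 3. Put $e=\iota^{-1}\circ\kappa-\mathrm{id}$. Then
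$$F(\kappa(x'))=F(x'+e(x')),\qquad|e|\le2E,\qquad|e'|\le CM^2E/|U| ,$$
where the last bound is Markov's inequality. Also $\eta\le|U|/M^4$ by (4).

Substitute $t'=t+e(x'+\eta t)/\eta$ in the term of $b$ that contains $F\circ\kappa$. The density $\psi$ is replaced by a density on $[-2,2]$ equal to
$$\psi(t')-\frac{e(x')}\eta\psi'(t')+O\Big(\frac{E^2}{\eta^2}+\sup|e'|\Big).$$
Consequently
$$b=a\,\frac{e(x')}\eta+O\Big(\omega\Big(\frac{E^2}{\eta^2}+\sup|e'|\Big)\Big).$$
This uses no smoothness of $F$.

At a kept point, $\omega=O(|a|)$ and $|a|\ge P^{-5}/3$. As long as $E\le\eta/M$, the estimated value of $\eta b/a$ thus equals $e(x')+O(E/M+\eta P^{-9})$. The value used in step 3 approximates $\iota(x')$ with an error of the same order, in units of $|\iota'(x)|$.

By (1), one iteration replaces $E$ by at most $CE/M+C\eta P^{-9}$. After $M^3$ iterations, $U=I$ and $E\le C\eta P^{-9}$. So $\operatorname{err}(\kappa)\le CP^{-12}/q_k$. ∎

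Grow compares the unknown function with itself. Its final precision does not depend on the precision of its starting point, so errors do not compound with depth.

## 6 Learning the deep Gaussian process

### 6.1 Collecting the symmetries

Put $n=\ell^{-2}$, and call $2^{-1},\dots,2^{-N^2}$ the *scales*. For each $k=0,\dots,L$, independently draw a batch of $n$ uniform *anchors* in $[0,1]$. For each anchor $y$ and each scale $r$, *plant* $n$ uniform points in $[y-r,y+r]$.

Let $\mathcal I$ be the family of intervals contained in $[0,1]$ whose center is an anchor or a planted point and whose radius is a scale. Every ordered pair of intervals in $\mathcal I$ has one storage slot. It holds the first candidate for that pair that passes the test. Separately, we keep a list of all candidates produced.

- **Round 0.** For every pair, test all polynomials of degree at most $j_0$ whose coefficients in unit coordinates lie in $P^{-13}\mathbb Z\cap[-3,3]$. Here $j_0$ is a constant with $(C\ell/\rho)^{j_0}\le P^{-13}$.
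- **Rounds $1,\dots,L$.** Consider every pair $(I,J)$, every concentric $I'\subset I$ in $\mathcal I$, every scale $\eta$, and every two stored candidates $\kappa_1,\kappa_2$. Run Grow from $\kappa_0=\kappa_2^{-1}\circ\kappa_1$ and test the result as a candidate for $(I,J)$.

The number of slots is polynomial in $N$, and so is the total cost. The algorithm does not know which slots are meaningful. The next definitions identify enough of them for the analysis.

The *hub* of a good cell $K$ at depth $k$ is the first anchor $y$ of batch $k$ with $h_k(y)\in K$, if there is one. Let $S_L$ be the union of the good cells at depth $L$ that have a hub. For $k<L$, let $u\in S_k$ if all of the following hold:

- the cell $K$ of $u$ is good and has a hub $y$;
- $\phi_{k+1}(u)\in S_{k+1}$;
- some point $z$ planted for the interval $I_k(y)$ has $h_k(z)\in K$, and $h_{k+1}(z)$ lies in $S_{k+1}$ and in the same cell as $\phi_{k+1}(u)$.

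**Lemma 8.** *(a) Over the choice of anchors and planted points, $\mathbb E\,\mu_k(S_k^c)\le CN^{-7}$.*

*(b) Let $x\in[0,1]$ be an anchor or a planted point with $h_k(x)\in S_k$, and let $y$ be the hub of its cell. By the end of round $L-k$, an accurate candidate for $(I_k(x),I_k(y))$ has been produced.*

*Proof.* (a) At most $3B/\ell$ cells have positive mass at each depth. Since $t(1-t)^n\le1/n$, the good cells without a hub have expected mass $O(B\ell)$.

Now condition on the later batches and on the hub of $K$. The set $K\cap\phi_{k+1}^{-1}(S_{k+1})$ splits into at most $3B/\ell$ parts, according to the cell of the image. A planted point lands in a part of length $t\ell$ with probability at least $ct$. So the parts receiving no point form an expected fraction $O(B\ell)$ of $K$. By Lemmas 2 and 3,
$$\mathbb E\,\mu_k(S_k^c)\le\mathbb E\,\mu_{k+1}(S_{k+1}^c)+\zeta+CB\ell ,$$
where the first term on the right is absent for $k=L$. Summing over depths gives (a).

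(b) For $k=L$, the Taylor bound following (5), together with $q_L\le P$, shows that round 0 contains an accurate candidate.

Let $k<L$, and take $z$ from the definition of $S_k$. Let $y'$ be the hub of the cell containing $h_{k+1}(x)$ and $h_{k+1}(z)$. By induction and Lemma 6(a), the slots
$$(I_{k+1}(x),I_{k+1}(y'))\quad\text{and}\quad(I_{k+1}(z),I_{k+1}(y'))$$
are filled. By Lemma 6(b), their contents $\kappa_1,\kappa_2$ approximate the corresponding symmetries $\iota_1,\iota_2$ with errors at most $CP^{-7}/q_{k+1}$.

By Lemma 2, the slope of $\phi_{k+1}$ on $K^+$ is constant up to a factor $1+O(B\ell/\rho)$, and its magnitude is between $c\rho/B$ and $B$. Apply (3) to $K$ and to $\phi_{k+1}(K)$. Some $u\in K$ then has both $|G_k'(u)|\ge q_k/P$ and $|G_{k+1}'(\phi_{k+1}(u))|\le Pq_{k+1}$. Hence $q_k\le BP^2q_{k+1}$.

Let $I'\subset I_k(x)$ be the largest interval of $\mathcal I$ centered at $x$ whose radius $r'$ satisfies $r'|h_{k+1}'(x)|\le\ell$. Then $|I'|\,|h_k'(x)|\ge\ell/B$. Let $\iota=s_y\circ h_k$ be the symmetry at depth $k$, and take $x'\in I'$.

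Both $\iota(x')$ and $z$ lie in $s_y(K^+)$, where $h_{k+1}$ has nearly constant slope. Their images under $h_{k+1}$ are within $3\ell$ of each other. So $\iota(x')$ lies in the middle half of $I_{k+1}(z)$, and $\iota_2(\iota(x'))=\iota_1(x')$. Thus $\iota=\iota_2^{-1}\circ\iota_1$ on $I'$, and
$$|h_k'(y)|\sup_{I'}|\kappa_2^{-1}\circ\kappa_1-\iota|\le\frac{CB}\rho\cdot\frac{P^{-7}}{q_{k+1}}\le\frac{P^{-4}}{q_k}.$$
By (4), one of the scales is an admissible probe length. Lemma 7 completes the induction. ∎

### 6.2 The predictor

For $k=L,\dots,0$ and each $J\in\mathcal I$, we define a function $\hat F_{k,J}$ with values in $[-B,B]$, equal to zero outside $J$. Cut $J$ into $n$ equal *pieces*.

- For $k=L$, use on each piece the measured value of $F$ at its midpoint, clipped to $[-B,B]$.
- For $k<L$, consider on each piece the zero function and all functions $\hat F_{k+1,J'}\circ\kappa$, where $\kappa$ is a listed candidate for some $(I',J')$ with $I'$ containing the piece. Choose the one with the smallest estimated mean absolute error on the piece.

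Finally put $\hat f(x)=\hat F_{0,I_0(y)}(x)$, where $y$ is the first anchor of batch 0 in the cell of $x$. Put $\hat f(x)=0$ if this is undefined. The interval $I_0(y)$ is known because $h_0$ is the identity. Construction takes polynomial time, and evaluation takes $L+1$ table lookups and at most $L$ polynomial evaluations.

*Proof of Theorem 1 for $D=1$.* For $u$ in a good cell with hub $y$, let
$$\varepsilon_k(u)=|\hat F_{k,I_k(y)}(s_y(u))-G_k(u)| .$$
Elsewhere let $\varepsilon_k=2B$. We have $\varepsilon_L\le\ell$ on $S_L$.

Fix $k<L$ and a cell $K$ that meets $S_k$, with hub $y$. Consider the pieces of $I_k(y)$ that meet $s_y(K)$. Set aside those whose image under $h_k$ misses $S_k$. Also set aside the $O(B)$ pieces whose image under $h_k$ or $h_{k+1}$ contains an endpoint of a cell.

Each remaining piece $Q$ is mapped by $h_{k+1}$ into one good cell, with hub $y'$. As in the proof of Lemma 8, $Q\subset I_{k+1}(z)$ for a planted point $z$ whose image lies in that cell and in $S_{k+1}$. The list therefore contains an accurate candidate $\kappa$ for $(I_{k+1}(z),I_{k+1}(y'))$. Let $\iota$ be the symmetry it approximates.

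In unit coordinates, $|Q|\ge1/P$ and $|\kappa-\iota|\le P^{-7}$, and both maps have second derivative at most $\tau$. So the images of the uniform law on $Q$ under $\kappa$ and $\iota$ differ by $O(\tau)$ in total variation. With Lemma 6(a), this gives
$$\int_Q|\hat F_{k+1,I_{k+1}(y')}\circ\kappa-F|\le\int_Q\big[(\varepsilon_{k+1}+2B\,\mathbf 1_{Y_{k+1}})\circ h_{k+1}+CB\tau\big].$$
The function actually chosen on $Q$ is worse by at most $\zeta|Q|$.

On $K$, both the density of $\mu_k$ and $|s_y'|$ are constant up to a factor $1+O(\ell/\rho)$. By (3), the part of $Y_{k+1}$ in good cells has $\mu_{k+1}$-mass at most $2\theta$. Summing over pieces and cells,
$$\int\varepsilon_k\,d\mu_k\le\int\varepsilon_{k+1}\,d\mu_{k+1}+CB\big(\theta+\mu_k(S_k^c)\big).$$

By Lemma 8(a), on our high-probability events $\int_0^1|\hat f-f|$ has expectation $O(BN^{-2})$. The squared error there is at most $2B$ times as large. Since $|\hat f|\le B$ and $f(x)$ is standard normal, Cauchy–Schwarz bounds the contribution of the other outcomes by $O(B^2N^{-1/2})$. The total is at most $N^{-1/3}\le\epsilon$. ∎

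### 6.3 Higher input dimension

*Proof of Theorem 1 for $D\ge2$.* Write $x=(t,v)$ with $t\in[0,1]$. For fixed $v$, the function $f(\cdot,v)$ is a DGP with scalar input. Tile the cube by boxes of side $\ell/N$ in $t$ and $\ell/N^3$ in the other coordinates. Run the scalar algorithm on the axis $v=v_0$ of each row of boxes, obtaining $\hat f_{v_0}$. It suffices to bound the expected error in one row.

With high probability, the first two derivatives of $g_1$ are bounded by $B$ on a fixed complex neighborhood of the cube. Keep a box if it is not at an end of the row, its axis contains a point mapped to a good cell $K$ at depth 1, and $|\partial_tg_1|\ge1/N$ at its center. The other boxes form an expected fraction $O(1/N)$.

For a kept box, the implicit function theorem gives $\iota$, analytic within distance $N^{-3}$ of the center, with
$$g_1(\iota(t,v),v_0)=g_1(t,v),\qquad\iota(t,v_0)=t .$$
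On the box, $\partial_t\iota=1+o(1)$ and $|\iota-t|=o(\ell/N)$. Moreover $f(t,v)=f(\iota(t,v),v_0)$.

Run Grow with polynomials of degree at most $M$ in each variable and with $M^{3D}$ sub-boxes as windows. Probe in the $t$ direction, comparing $f(\kappa(t,v),v_0)$ with $f(t,v)$. Start from $\kappa_0=t$ on the concentric box whose sides in $v$ are shrunk to $2^{-2N^2}$.

The proof of Lemma 7 applies with $k=1$, for three reasons. The starting error is small enough by (4). The polynomial inequalities apply one variable at a time. Finally, $g_1$ maps each segment of the box in the $t$ direction, with nearly constant slope, onto a subinterval of $K^+$ of length at least $\ell/(2N^2)$.

So one of the scales $\eta$ yields an accurate $\kappa$. In every box, try all scales and output the function $\hat f_{v_0}\circ\kappa$ with the smallest estimated mean absolute error, or zero if all runs abort.

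For the accurate choices and any fixed $v$, the maps $\kappa(\cdot,v)$ have derivative $1+o(1)$, and their images along the row overlap at most twice. As in Lemma 6(a), they preserve $f$ to within $\delta$ outside a fraction $2\theta$. The mean absolute error contributed by the kept boxes is therefore at most $3\int_0^1|\hat f_{v_0}-f(\cdot,v_0)|+CB\theta$. We conclude as in Sec. 6.2. ∎

## 7 Related work

The behavior of the prior at large depth was studied by Duvenaud et al. (2014), Dunlop et al. (2018) and Kozdoba & Mannor (2026). The last paper identifies $A_c$ and proves that the two-point chain converges. Lemma 1 is the quantitative version needed here. Finocchio & Schmidt-Hieber (2023) and Castillo & Randrianarisoa (2024) give contraction rates for DGP priors with additional hierarchical structure, without bounds on running time. Theorem 2 uses a standard trace argument and the oscillation idea of Telgarsky (2016).

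The closest algorithmic result for random networks is the approximation scheme of Daniely et al. (2023). It uses random examples and wide layers, but it is polynomial only at constant depth and constant accuracy. Malach et al. (2021) show that deep functions which shallow models cannot weakly approximate resist gradient descent. That result and the statistical query lower bounds do not conflict with Theorem 1, because they do not allow the learner to select individual inputs.

With queries, Daniely & Granot (2023) extract three-layer ReLU networks in polynomial time, and Carlini et al. (2020) give practical attacks on deeper ones. Both use essentially exact function values. Fefferman (1994) identifies generic deep sigmoidal networks from the complex singularities of their output. Classical polynomial decomposition (Barton & Zippel, 1985; Kozen & Landau, 1989) takes the expanded polynomial as input, and its degree is exponential in $L$. We know of no earlier polynomial-time guarantee for a non-collapsing DGP of unbounded depth.

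Several ingredients have well-known ancestors. Describing a function by matching its parts to stored parts is the principle of fractal coding (Jacquin, 1992), and it resembles the identification of states in Angluin (1987). Step 2 of Grow is a form of the image registration method of Lucas & Kanade (1981). Koebe's theorem is a standard tool of one-dimensional dynamics (de Melo & van Strien, 1993), and Lemma 8(a) is a missing mass estimate in the manner of Good (1953).

## 8 Conclusion

Stacking Gaussian processes gives an exponential advantage over fixed kernels, and an algorithm that selects its inputs can realize this advantage in polynomial time. The covariance of a deep sample is almost that of a constant plus white noise. The usable information lies in its exact local symmetries.

The theorem has clear limits. Its exponent is enormous and depends on $A$ and $D$, so it establishes tractability and does not provide a practical method. Inputs must be specified to polynomially many bits, in keeping with the exponentially small scale on which $f$ varies. The proof does not cover $A=A_c$, bottlenecks wider than one, or passively sampled data.
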